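# The Sample Complexity of Boosting with Deterministic Branching Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Martingale boosting grows a branching program with a separate weak hypothesis at each node. We determine what this costs on a fixed training set, when the weak hypotheses have two-sided advantage $\gamma$ and come from a class of size $2^d$. Against a worst-case weak learner that knows which node it is labeling, every booster that grows a deterministic program in this way needs $\Omega\big(d\log^2(1/\epsilon)/(\gamma^3\epsilon)\big)$ examples to reach error $\epsilon$. Here $d$ must be at least a constant multiple of $\log(1/(\gamma\epsilon))$, and the program may have up to $2^{d/8}$ internal nodes. Martingale boosting restricted to a band matches the bound up to a constant factor, whereas voting needs only $\tilde O(d/(\gamma^2\epsilon))$ examples.

## 1 Introduction

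Boosting algorithms combine weak hypotheses in two main ways. The first is to take a vote. The second is to arrange them in a decision tree [9] or a branching program [13], so that earlier predictions determine which hypothesis is consulted next. The martingale booster of Long and Servedio [11] is a particularly simple algorithm of the second kind. Like the booster of Kalai and Servedio [8], it can be made to tolerate random classification noise.

The generalization of voting is well understood. If the weak hypotheses have advantage $\gamma$ and come from a class of size $2^d$, margin bounds [15, 2] show that $\tilde O(d/(\gamma^2\epsilon))$ examples suffice for error $\epsilon$. Recent work on this bound has concerned the logarithmic factors [10, 7, 6].

Less is known about branching programs. Long and Servedio observe that their booster can be run on a fixed sample, where their analysis controls the training error [11, Section 6]. Counting the possible programs then bounds the true error, but with a higher power of $1/\gamma$ than for voting. This could be a weakness of the counting argument: a majority vote can be laid out on the very same graph, and it generalizes well. One might therefore hope for a margin theory of martingale boosting, or for a better choice of graph.

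**1.1 Our contribution** We show that, for deterministic programs, neither can close the gap.

We consider any booster that grows a deterministic program from the top down, making one call to the weak learner for each node. It may choose the graph adaptively and reweight the training set arbitrarily. The weak learner may give any valid answer, and it knows the node being labeled. For $d$ at least a constant multiple of $\log(1/(\gamma\epsilon))$, and programs with at most $2^{d/8}$ internal nodes, the optimal sample complexity of boosting a two-sided weak learner in this way is

$$\Theta\left(\frac{d\,\log^2(1/\epsilon)}{\gamma^3\,\epsilon}\right).$$

The lower bound is our main result. It also applies to standard weak learners. If $d$ denotes VC dimension instead, it holds with no limit on the size of the program. The upper bound is attained by the `Basic MartiBoost` algorithm of [11], stopped at the edges of a band.

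Two further results examine the assumptions of the lower bound.

- Martingale boosting itself overfits even without a hostile weak learner. Suppose the weak learner just returns a random Boolean attribute that has two-sided advantage $\gamma$ on the examples it is shown. Then a booster of depth $T$ that trains each node on the examples reaching it, weighted equally within each class, can need $\Omega(d/(\gamma^5T\epsilon))$ examples. At the depth used in [11], this is again cubic in $1/\gamma$.
- Determinism cannot be dropped from the main result. If the program may toss coins at prediction time, and nodes may be trained on the whole sample, then $\tilde O(d/(\gamma^2\epsilon))$ examples suffice.

**1.2 Organization** Section 2 defines the model. Section 3 outlines the lower bound and discusses earlier work. Section 4 proves the invariant on which the lower bound rests, and Section 5 constructs a weak learner that maintains it. Section 6 gives the matching upper bound. Sections 7 and 8 prove the two further results.

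## 2 Preliminaries

Let $c:X\to\{0,1\}$ be a target concept, $\mathcal D$ a distribution over $X$, and $\mathcal H$ a class of $\{0,1\}$-valued hypotheses. The booster receives $m$ independent examples from $\mathcal D$, labeled by $c$. For a distribution $Q$, let $Q^+$ and $Q^-$ be its conditional distributions on the positive and negative examples.

Throughout the paper we assume that

$$0<\gamma\le\frac1{20},\qquad 0<\epsilon\le\frac1{256},\qquad d\ge C_0\ln\frac1{\gamma\epsilon},\tag{1}$$

where $d$ is an integer and $C_0$ is an absolute constant. We take $C_0$ large enough that each of the finitely many polynomials in $d,1/\gamma,1/\epsilon$ arising below is at most $2^{d/100}$. We write

$$p=\frac12+\gamma,\qquad q=\frac12-\gamma,\qquad L=\ln\frac1\epsilon,\qquad n_0=\frac{d}{1000\gamma^2},\qquad \kappa=\frac{40\gamma}{n_0}.$$

**Definition 1** ([11]). *A hypothesis $h$ has* two-sided advantage $\gamma$ *on $Q$ if $\Pr_{Q^+}[h=1]\ge p$ and $\Pr_{Q^-}[h=1]\le q$. If $Q$ gives no weight to one class, the condition for that class is dropped.*

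Such a hypothesis has accuracy at least $\frac12+\gamma$ on $Q$. Lower bounds for two-sided weak learners therefore hold for standard ones too.

**Definition 2.** *A* split-and-merge booster *maintains a partition of $X$ into* leaves*, starting from the single leaf $X$. It has two operations.*

- *To* split *a leaf $v$, it gives the weak learner any distribution $Q$ supported on the training examples. It receives some $h\in\mathcal H$ with two-sided advantage $\gamma$ on $Q$, and replaces $v$ by $v\cap h^{-1}(0)$ and $v\cap h^{-1}(1)$.*
- *To* merge *some leaves, it replaces them by their union.*

*After finitely many operations it labels each leaf with 0 or 1.*

The splits are the internal nodes of a deterministic branching program. The booster may make its decisions at random, and our main lower bound even allows it to know $c$, $\mathcal D$ and $\mathcal H$. The definition covers `Basic MartiBoost` and the boosters of [9, 13], when they are run on a fixed sample.

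Except in Section 7, the weak learner's answer may depend on the sample and on the leaf being split. For `Basic MartiBoost` this amounts to letting the weak learner have memory: the first call reveals the sample, and the earlier answers determine the leaf. The guarantees for voting also hold against such a weak learner, because margin bounds are uniform over all votes.

## 3 High-level structure of the lower bound

Consider $2^{\Theta(d)}$ random hypotheses, each correct on each positive example with probability $\frac12+2\gamma$. On any prescribed set of at most $n_0$ positive examples, some of these hypotheses have their bias reversed by chance. The ones that do are still good everywhere else.

The weak learner applies this to the positive examples that are missing from the training set. When at most $n_0$ of them lie in the leaf being split, it divides them in the same proportion as the negative examples there. Such a split makes progress on the training set, but does nothing to separate the unseen positives from the negatives.

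The booster can respond by merging leaves until they are crowded. However, merging discards information. We show that the two effects balance at a definite point: to reduce the false positive rate to $\epsilon$, the program must reject about $(n_0/\gamma)\ln(1/\epsilon)$ unseen positives. A second factor of $\ln(1/\epsilon)$ comes from the number of draws needed to make unseen examples rare.

**3.1 Relation to previous work** Larsen and Ritzert [10] showed that the optimal sample complexity of unrestricted boosting is $\Theta(d/(\gamma^2\epsilon))$ at constant confidence, when the VC dimension $d$ is not too small. To our knowledge, no lower bound with a higher power of $1/\gamma$ was known for boosters that build general branching programs.

Høgsgaard, Larsen and Ritzert [7] showed that AdaBoost loses a factor of $\log(1/\epsilon)$. From them we borrow the idea of a weak learner that searches a random class for hypotheses that are bad on unseen points; see also [5]. Their analysis follows the particular weights chosen by AdaBoost. Ours must handle every graph and every reweighting, which is the purpose of the invariant in Section 4.

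The exponent 3 also appears in the coin problem. Braverman, Garg and Zamir [1] showed that about $\gamma^{-3}$ tosses is the threshold at which narrow read-once programs can detect a bias of $\gamma$. Lemma 6 below is a statement of the same type, and its proof uses the "spread" potential of Paterson, Peres, Thorup, Winkler and Zwick [14]. Bounds on the size of a program do not by themselves imply overfitting, as the example of a majority vote shows.

Long and Servedio [12] reduced the number of calls made by martingale boosting by freezing nodes. Section 6 uses this idea together with a standard counting argument; we include it to show that the lower bound is tight.

## 4 Programs that learn only at crowded leaves

In this section, fix a finite set $W$ of positive examples, a probability measure $\nu$ on the negative examples, and a rounding allowance $\zeta\ge0$.

**Definition 3.** *A split of a leaf $v$ by $h$ is* tame *if there are $s,t\in[0,1]$ such that*

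$$|W\cap v\cap h^{-1}(1)|=s\,|W\cap v|,\qquad \big|\nu(v\cap h^{-1}(1))-t\,\nu(v)\big|\le\zeta,$$

*and one of the following holds:*

1. *$s=t$; or*
2. *$|W\cap v|>n_0$ and $q=t<s\le\frac12+3\gamma$.*

We will show that tame splits cannot push the false positive rate below an exponential function of the number of rejected points of $W$. In case 1 this follows from convexity. In case 2 the split gains something, but the leaf is so large that strict convexity absorbs the gain. The next fact is the inequality needed for case 2.

**Fact 1.** *If $x\ge40\gamma$, then $p+qe^x\ge e^{(1/2+3\gamma)x}$.*

*Proof.* The function $\ln(p+qe^x)$ is convex and vanishes at 0, so its ratio to $x$ is nondecreasing for $x>0$. It is therefore enough to treat $x=40\gamma$. Put $y=x/2=20\gamma\le1$. Using $\cosh y\ge1+y^2/2$ and $\sinh y\le1.2y$, we get

$$e^{-x/2}(p+qe^x)=\cosh y-2\gamma\sinh y\ge1+152\gamma^2.$$

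Since $120\gamma^2\le0.3$, and $e^u\le1+1.2u$ on $[0,0.3]$, we also have $e^{3\gamma x}=e^{120\gamma^2}\le1+144\gamma^2$. ∎

**Lemma 2.** *After $j$ tame splits and any number of merges, every union $A$ of leaves satisfies*

$$\nu(A)\ \ge\ e^{-\kappa|W\setminus A|}-e^{-\kappa|W|}-j\zeta.\tag{2}$$

*Proof.* We use induction on the number of operations. Initially $A$ is $\emptyset$ or $X$, and (2) holds for both. A merge creates no new unions.

Suppose that (2) holds and that $v$ is then split tamely, with parameters $s,t$. A new union has the form $A=A_0\cup v'$, where $v'$ is a child of $v$ and $A_0$ is a union of old leaves other than $v$. Let $(\sigma,\tau)=(s,t)$ if $v'$ is the child on which $h=1$, and let $(\sigma,\tau)=(1-s,1-t)$ otherwise. Put $r=|W\setminus A_0|$ and $x=\kappa|W\cap v|$.

Applying (2) to both $A_0$ and $A_0\cup v$ gives

$$\begin{aligned}
\nu(A)&\ge(1-\tau)\,\nu(A_0)+\tau\,\nu(A_0\cup v)-\zeta\\
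&\ge e^{-\kappa r}\,(1-\tau+\tau e^x)-e^{-\kappa|W|}-(j+1)\zeta.
\end{aligned}$$

Since $\kappa|W\setminus A|=\kappa r-\sigma x$, it remains to check that $1-\tau+\tau e^x\ge e^{\sigma x}$.

If $\sigma\le\tau$, convexity gives $1-\tau+\tau e^x\ge e^{\tau x}\ge e^{\sigma x}$. If $\sigma>\tau$, we are in case 2 of Definition 3 with $(\sigma,\tau)=(s,q)$. Then $x\ge\kappa n_0=40\gamma$ and $\sigma\le\frac12+3\gamma$, so Fact 1 applies. ∎

The lemma makes no independence assumption about the hypotheses. When $\zeta=0$, its conclusion does not depend on the size of the program.

## 5 Defeating an arbitrary split-and-merge booster

**5.1 The hypothesis class** The positive examples form a set $P$ of size

$$N=\left\lfloor\frac{L}{4\kappa\epsilon}\right\rfloor\ \ge\ \frac{L}{8\kappa\epsilon}.$$

The negative examples form a cyclically ordered set $Z$ with uniform measure $\nu$. We use two versions of $Z$.

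- In the *finite version*, $Z$ is a cycle of $\lfloor2^{d/4}\rfloor$ points, and $\zeta=1/|Z|$.
- In the *continuous version*, $Z$ is the circle $[0,1)$, and $\zeta=0$.

The distribution $\mathcal D$ is the equal mixture of $\nu$ and the uniform distribution on $P$.

Say that $g:P\to\{0,1\}$ *suits* a set $U\subseteq P$ if

$$\sum_{x\in U}g(x)\ \le\ \begin{cases}q\,|U|&\text{when }|U|\le n_0,\\[2pt] (\frac12+3\gamma)\,|U|&\text{when }|U|>n_0.\end{cases}$$

**Lemma 3.** *There is a family $\mathcal G$ of at most $2^{d/2}$ functions on $P$, containing the zero function, with the following property. For every $U\subseteq P$ and every distribution $Q^+$ on $P\setminus U$, some $g\in\mathcal G$ suits $U$ and has $\Pr_{Q^+}[g=1]\ge p$.*

*Proof.* Let $M=\lceil N2^{d/3}/\gamma^2\rceil$. Draw $g_1,\dots,g_M$ by setting every value to 1 independently with probability $\frac12+2\gamma$.

Each $g_i$ suits a given $U$ with probability at least $2^{-d/6}$. For $|U|\le n_0$, this is Fact 8 in Appendix A. For larger $U$, Markov's inequality gives probability at least $\gamma/(\frac12+3\gamma)\ge\gamma\ge2^{-d/6}$.

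Fix $U$ and $x\in P\setminus U$, and let

$$Y_i=\mathbf 1[g_i\text{ suits }U]\cdot(g_i(x)-p).$$

The two factors are independent, so $\mathbf E[Y_i]\ge\gamma2^{-d/6}$. Each $Y_i$ lies in an interval of length 1. By Hoeffding's inequality,

$$\Pr\Big[\sum_iY_i\le0\Big]\le\exp(-2M\gamma^22^{-d/3})\le e^{-2N}.$$

There are at most $N2^N<e^{2N}$ pairs $(U,x)$, so we can fix $g_1,\dots,g_M$ for which all these sums are positive.

Averaging over $x$ drawn from $Q^+$ now gives

$$\sum_{i:\ g_i\text{ suits }U}\Big(\Pr_{Q^+}[g_i=1]-p\Big)>0,$$

so some term is positive. Finally, add the zero function. By (1), $M+1\le2^{d/2}$. ∎

On the negative examples we use arcs, including the empty arc.

**Lemma 4.** *Let $V\subseteq Z$ be measurable, let $t\in[0,1]$, and let $Q^-$ be a distribution on $Z$. There is an arc $I$ with $|\nu(V\cap I)-t\,\nu(V)|\le\zeta$ and $Q^-(I)\le t$.*

*Proof.* If $\nu(V)=0$, take the empty arc. Otherwise we construct a random arc that always meets the first condition and contains each point with probability at most $t$. Some outcome then meets the second condition as well.

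In the finite version, cut $Z$ into $|V|$ arcs, each containing one point of $V$. Take $\lfloor t|V|\rfloor$ consecutive pieces, starting from a uniformly random piece.

In the continuous version, let $F(z)=\nu(V\cap[0,z))/\nu(V)$. This function is continuous and nondecreasing, and it maps a uniform point of $V$ to a uniform point of $[0,1]$. For $u$ uniform in $[0,1)$, take the arc $\{z:(F(z)-u)\bmod1<t\}$. ∎

Let $\mathcal H$ consist of the functions that agree with a member of $\mathcal G$ on $P$ and with the indicator of an arc on $Z$. In the finite version, $|\mathcal H|\le2^{d/2}|Z|^2\le2^d$. In the continuous version, arcs have VC dimension 3, so $\mathcal H$ has VC dimension at most $d/2+3\le d$.

Taking $U=\emptyset$ in Lemma 3, together with the empty arc, shows that $\mathcal H$ contains a hypothesis with two-sided advantage $\gamma$ on every distribution over $X$.

**5.2 The weak learner** Let $W$ be the set of points of $P$ that do not occur in the sample. When called with $Q$ to split a leaf $v$, the weak learner returns the zero function if $Q(P)=0$. Otherwise it proceeds as follows.

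1. It sets $U=W\cap v$. Since $Q$ is supported on the sample, $Q^+$ is supported on $P\setminus U$. It takes the function $g$ given by Lemma 3.
2. It lets $s$ be the fraction of $U$ on which $g=1$, with $s=0$ if $U$ is empty. It sets $t=\min(s,q)$.
3. It takes the arc $I$ given by Lemma 4 for $V=Z\cap v$, using an arbitrary $Q^-$ if $Q(Z)=0$. It returns the hypothesis formed from $g$ and $I$.

Every answer has two-sided advantage $\gamma$ on $Q$, because $\Pr_{Q^+}[g=1]\ge p$ and $Q^-(I)\le t\le q$.

Every split is also tame. The zero function gives $s=t=0$. In the other case, if $s\le q$ then $s=t$. If $s>q$, then since $g$ suits $U$, we have $|U|>n_0$ and $s\le\frac12+3\gamma$.

**Theorem 1.** *Assume (1). There are a target $c$, a distribution $\mathcal D$, a class $\mathcal H$ with $|\mathcal H|\le2^d$, and a weak learner with two-sided advantage $\gamma$, whose answers depend on the sample and the leaf, such that the following holds. If*

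$$m\le10^{-6}\cdot\frac{d\,\ln^2(1/\epsilon)}{\gamma^3\epsilon},$$

*then with probability at least $0.99$ over the sample, every split-and-merge booster that makes at most $2^{d/8}$ splits has error greater than $\epsilon$.*

*If $\mathcal H$ is only required to have VC dimension at most $d$, the same holds with no limit on the number of splits.*

*Proof.* Use the finite version for the first statement and the continuous version for the second. In both cases the number $j$ of splits satisfies $j\zeta\le\epsilon$.

We first show that $W$ is large. Since $\kappa=40000\gamma^3/d$, we have $m\le L^2/(16\kappa\epsilon)\le NL/2$. Each point of $P$ is therefore unseen with probability

$$\Big(1-\frac1{2N}\Big)^m\ge e^{-m/N}\ge\sqrt\epsilon\ge16\epsilon.$$

Hence $\mathbf E|W|\ge16\epsilon N\ge2L/\kappa\ge2d$. The events that different points are unseen are negatively correlated, so $\mathrm{Var}\,|W|\le\mathbf E|W|$. By Chebyshev's inequality, $|W|\ge L/\kappa$ except with probability at most $2/d\le0.01$.

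Fix a sample with $|W|\ge L/\kappa$, and let $A$ be the union of the leaves labeled 1. Suppose that the error is at most $\epsilon$. Then

$$\nu(A)\le2\epsilon\qquad\text{and}\qquad|W\setminus A|\le2\epsilon N\le\frac{L}{2\kappa}.$$

Lemma 2 gives

$$2\epsilon\ \ge\ e^{-L/2}-e^{-L}-\epsilon\ =\ \sqrt\epsilon-2\epsilon.$$

This contradicts $\sqrt\epsilon\ge16\epsilon$. ∎

## 6 A matching upper bound

We run `Basic MartiBoost` on the sample, but stop an example as soon as its votes become sufficiently lopsided.

The *$(B,T)$-band* has nodes $(z,t)$, where $t$ is the number of predictions made so far and $z$ is the number of 1 predictions minus the number of 0 predictions. The root is $(0,0)$. A node is terminal if $|z|=B$ or $t=T$, and it outputs 1 exactly when $z>0$. Since $z\equiv t\pmod 2$, there are at most $BT$ internal nodes.

The booster labels the band layer by layer. At each internal node it calls the weak learner on the uniform distribution over the training examples that reach the node. If there are none, it uses the whole sample. We take

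$$B=\left\lceil\frac{\ln(2/\epsilon)}{2\gamma}\right\rceil,\qquad T=\left\lceil\frac{\ln(2/\epsilon)}{2\gamma^2}\right\rceil.$$

This is a split-and-merge booster, and by (1) it makes at most $2^{d/8}$ splits.

**Theorem 2.** *Let $|\mathcal H|\le2^d$ and $0<\delta<1$. Against any weak learner with two-sided advantage $\gamma$, this booster has error at most $\epsilon$ with probability at least $1-\delta$, provided that*

$$m\ \ge\ \frac{8}{\epsilon}\Big(dBT+\ln\frac1\delta\Big)=O\left(\frac{d\,\ln^2(1/\epsilon)}{\gamma^3\epsilon}+\frac{\ln(1/\delta)}{\epsilon}\right).$$

*Proof.* Let $\rho=\sqrt{q/p}\le e^{-2\gamma}$ and $\lambda=2\sqrt{pq}\le e^{-2\gamma^2}$. Give a positive training example at node $(z,t)$ the weight $\rho^z\lambda^{-t}$.

At each split, a fraction $s\ge p$ of the positive examples present receive the prediction 1. Since $s\rho+(1-s)/\rho\le p\rho+q/\rho=\lambda$, their total weight does not increase. Every weight starts at 1, and a misclassified positive example ends with weight at least $\min(\rho^{-B},\lambda^{-T})\ge2/\epsilon$. Thus at most an $\epsilon/2$ fraction of the positive training examples are misclassified. The same argument with $-z$ in place of $z$ handles the negative examples.

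The graph is fixed, so there are at most $2^{dBT}$ possible outputs. By a Chernoff bound, any one of them with true error above $\epsilon$ has training error at most $\epsilon/2$ with probability at most $e^{-\epsilon m/8}$. A union bound completes the proof. ∎

## 7 Overfitting with a weak learner that chooses at random

The weak learner of Section 5 watches the program, which lets it defeat every reweighting scheme. For algorithms that train each node on its own examples, a much more innocent weak learner will do.

**7.1 The model** We now also allow *coin splits*, which route an example by a fresh coin of any chosen bias and make no call to the weak learner. Error is averaged over these coins.

Call a booster *local* if each call uses exactly the training examples that reach the leaf, with equal weights within each class, and there is at least one such example. Training examples pass through coin splits by actually tossing the coins, so each follows a single path. The *depth* is the largest number of weak hypotheses on a path. This covers `MartiBoost` with its rebalanced distributions and randomized hypotheses [11, Section 5], when the sample is routed in this way and unreached nodes are left as leaves.

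Examples have $2^d$ Boolean attributes, and $\mathcal H$ is the set of attributes. The first $J=\lceil2^{d/2}\rceil$ attributes are *relevant*. The label is a further coordinate, which is not in $\mathcal H$, and it equals 1 with probability $4\epsilon$. Given the label, the attributes are independent:

- a relevant attribute of a positive example is 1 with probability $\frac12+2\gamma$;
- in all other cases, an attribute is 1 with probability $\frac12-2\gamma$.

Except with probability $e^{-2\gamma^2J}$, at least a $\frac12+\gamma$ fraction of an example's relevant attributes agree with its label. So this is an ordinary large-margin problem with many irrelevant attributes.

The weak learner returns a uniformly random attribute among those with two-sided advantage $\gamma$ on its input, or an arbitrary attribute if there are none. It has no memory and does not know which attributes are relevant.

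**7.2 The analysis** We show that relevant attributes are placed only at nodes with many positive training examples, and that there are too few such nodes to matter.

**Lemma 5.** *Let $m\le2^{d/100}$. With probability at least $0.99$, the following hold for every nonempty subset of the sample.*

1. *At least $\gamma^2J/2$ attributes have two-sided advantage $\gamma$ on it.*
2. *If it contains at most $n_0$ positive examples, then at least $\gamma2^{5d/6}/4$ irrelevant attributes have two-sided advantage $\gamma$ on it.*

*Proof.* Condition on the labels and fix a subset. A $[0,1]$-valued variable with mean $\frac12+2\gamma$ is at least $p$ with probability at least $\gamma$. Hence each relevant attribute qualifies with probability at least $\gamma^2$. In the second case, Fact 8 shows that each irrelevant attribute qualifies with probability at least $\gamma2^{-d/6}$, and there are at least $2^{d-1}$ irrelevant attributes.

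Different attributes qualify independently, and both expected counts are at least $\gamma^2J$. By Chernoff and union bounds, the failure probability is at most $2^{m+1}e^{-\gamma^2J/8}\le0.01$. ∎

**Lemma 6.** *Consider a finite acyclic program in which each internal node tosses its own independent coin. Suppose that $S$ designated coins come up 1 with probability $\theta\in(0,1)$, and that the other probabilities are fixed. Then the acceptance probability $F(\theta)$ satisfies*

$$|F'(\theta)|\le S^{1/3}\,\big(4\theta(1-\theta)\big)^{-2/3}.$$

*Proof.* Let $r_v$ be the probability of reaching $v$, and $f(v)$ the probability of accepting from $v$. Let $\Delta_v$ be the value of $f$ at the 1-child of $v$ minus its value at the 0-child. All sums below are over designated nodes. Differentiating gives $F'(\theta)=\sum r_v\Delta_v$.

List the internal nodes in topological order as $v_1,v_2,\dots$. Let $Y_i$ be the value of $f$ at the first node on the random path that is not among $v_1,\dots,v_i$. This is a $[0,1]$-valued martingale, and it moves at step $i$ only if the path visits $v_i$. Its increments are orthogonal and its final variance is at most $1/4$, so

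$$\theta(1-\theta)\sum r_v\Delta_v^2\le\frac14.$$

Let $Y'$ be an independent copy. Then $|Y_i-Y_i'|$ is a submartingale whose final expectation is at most $1/2$. If both paths visit a designated node $v_i$, then at step $i$ it rises from 0 to a conditional mean of $2\theta(1-\theta)|\Delta_{v_i}|$. Therefore

$$2\theta(1-\theta)\sum r_v^2|\Delta_v|\le\frac12.$$

By Hölder's inequality, $\sum r_v|\Delta_v|\le S^{1/3}\big(\sum r_v\Delta_v^2\big)^{1/3}\big(\sum r_v^2|\Delta_v|\big)^{1/3}$, and the lemma follows. ∎

**Theorem 3.** *Assume (1), and run any local booster of depth at most $T\ge1$ on the problem and weak learner of Section 7.1. If*

$$m\le10^{-9}\cdot\frac{d}{\gamma^5\,T\,\epsilon},$$

*then with probability at least $0.9$, every call is answered with two-sided advantage $\gamma$ and the final error is at least $2\epsilon$.*

*Proof.* Each call uses at least one example, and each example takes part in at most $T$ calls. So there are at most $mT\le2^{d/100}$ calls.

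Suppose that the conclusions of Lemma 5 hold. Then every call has a valid answer. The probability that some attribute is returned twice is at most $2(mT)^2/(\gamma^2J)$. The probability that some call with at most $n_0$ positive examples returns a relevant attribute is at most $4mTJ/(\gamma2^{5d/6})$. By (1), these probabilities sum to at most $0.01$. Also, by Markov's inequality, the sample has more than $200\epsilon m$ positive examples with probability at most $0.02$.

Outside these failure events, distinct nodes test distinct attributes. Moreover, the number $S$ of nodes testing relevant attributes satisfies

$$S\le\frac{200\epsilon mT}{n_0}\le(10\gamma)^{-3}.$$

Designate these nodes in Lemma 6. A fresh positive example is accepted with probability $F_+=F(\frac12+2\gamma)$, and a fresh negative example with probability $F_-=F(\frac12-2\gamma)$. Between these arguments $4\theta(1-\theta)\ge0.96$, so

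$$F_+-F_-\le4\gamma\cdot\frac1{10\gamma}\cdot0.96^{-2/3}<\frac12.$$

The error is $4\epsilon(1-F_+)+(1-4\epsilon)F_-\ge4\epsilon(1-F_++F_-)\ge2\epsilon$. ∎

With $T=\Theta(L/\gamma^2)$, as in [11], the bound is $\Omega(d/(\gamma^3\epsilon L))$.

## 8 Boosting with coin splits

Theorem 1 depends on the fact that a leaf with little mass contains few points. Coin splits can spread each point over many leaves. We now show that a booster which is not required to be local can use them to remove the extra factor of $1/\gamma$, although every node still gets its own adversarially chosen hypothesis.

In this section, labels and hypotheses take values in $\{-1,1\}$.

A *vote* is the following subprogram. With probability $1/2$ it outputs a fair random sign. Otherwise it moves to a uniformly random one of $R=\lceil3\ln m/\gamma^2\rceil$ nodes and outputs the value of the hypothesis there.

The hypotheses $h_1,\dots,h_R$ of a vote are obtained by multiplicative weights [4]: call $i$ gives each training example $x$ the weight $\exp(-\gamma c(x)\sum_{j<i}h_j(x))$. Each call multiplies the total weight by at most $\cosh\gamma-2\gamma\sinh\gamma\le e^{-1.4\gamma^2}$. Hence their average $f$ satisfies

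$$c(x)f(x)\ge1.4\gamma-\frac{\ln m}{\gamma R}\ge\gamma$$

on every training example. Define the *deficit* of the vote to be $\xi(x)=\max\{0,\gamma-c(x)f(x)\}$. It vanishes on the sample.

We use the zero-empirical-loss case of a theorem of Srebro, Sridharan and Tewari [16, Theorem 1]. Suppose that a nonnegative loss is bounded by $b$ and has an $a$-Lipschitz derivative, and that a class has worst-case Rademacher complexity $\mathcal R_m$. Then, with probability $1-\delta$, every member of the class with empirical loss zero has expected loss $O(a\mathcal R_m^2\ln^3m+b\ln(1/\delta)/m)$.

For the loss $\xi^2$ on the convex hull of $\mathcal H$, we may take $a=2$, $b=4$ and $\mathcal R_m^2=O(d/m)$. So with probability $0.99$, simultaneously for all votes that could be built,

$$\mathbf E_{x\sim\mathcal D}[\xi(x)^2]=O\left(\frac{d\ln^3m}{m}\right).\tag{3}$$

A *block* is a $(B,T)$-band with $T=\lceil(24/\gamma)^2\rceil$ and $B=\lceil\gamma T/2\rceil$, in which each internal node $v$ is replaced by its own vote. Write $\xi_v$ for the deficit of that vote.

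**Lemma 7.** *If $\sum_v\xi_v(x)^2\le\sqrt T$, then the block classifies $x$ correctly with probability at least $2/3$.*

*Proof.* Fix $x$, and orient the band so that the correct direction is positive. The step taken at $v$ has mean at least $(\gamma-\xi_v)/2$, and this number lies in $[-\frac12,\frac12]$.

Let $z_0,\dots,z_T$ be an unstopped $\pm1$ walk from 0 whose steps have exactly these means, taking $\xi_v=0$ outside the internal nodes of the band. The two walks always have the same parity, so they cannot cross without meeting. We may therefore couple them so that the walk of the block is at least $z_t$ until it stops.

Write $z_t=\gamma t/2-A_t+M_t$, where $A_t$ is half the sum of the deficits encountered and $M_t$ is a martingale with $\mathbf E[M_T^2]\le T$. For each node $v$ in layers $0,\dots,T-1$, let $r_v$ be the probability that $z$ visits $v$. Put $G=\sum_vr_v^2$ and $D=\mathbf E[A_T]=\frac12\sum_vr_v\xi_v$.

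Take an independent copy $z'$. When the two copies are at the same node, their distance increases by at least $3/4$ in expectation. When they are at different nodes $v,v'$, they cannot cross in one step, so their distance decreases by at most $(\xi_v+\xi_{v'})/2$ in expectation. Together with the decomposition of $z_T$, this gives

$$\tfrac34G-2D\ \le\ \mathbf E|z_T-z_T'|\ \le\ \sqrt{2T}+2D.$$

By the Cauchy–Schwarz inequality,

$$D^2\le\tfrac14G\sqrt T\le\tfrac13\sqrt T\,\big(\sqrt{2T}+4D\big),$$

which implies $D\le2\sqrt T$.

The block can err only if some $z_t\le-B$ or $z_T\le0$. Either event forces $A_T+\max_t|M_t|\ge\gamma T/2$. Doob's inequality gives $\mathbf E\max_t|M_t|\le2\sqrt T$. By Markov's inequality, the error probability is at most $8/(\gamma\sqrt T)\le1/3$. ∎

**Theorem 4.** *Let $|\mathcal H|\le2^d$ and $m\ge2$. There is a split-and-merge booster with coin splits such that, against any weak learner with two-sided advantage $\gamma$, with probability at least $0.99$ its error is at most*

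$$\frac\epsilon2+O\left(\frac{d\,\ln^2(1/\epsilon)\ln^3m}{\gamma^2m}\right).$$

*In particular, $\tilde O(d/(\gamma^2\epsilon))$ examples suffice for error $\epsilon$.*

*Proof.* Let $\ell$ be the least odd integer that is at least $18\ln(2/\epsilon)$. Take the grid that computes the majority of $\ell$ successive predictions, and replace each of its at most $\ell^2$ internal nodes by its own block.

Suppose that $x$ meets the condition of Lemma 7 in every block. Then each prediction is correct with conditional probability at least $2/3$, so the majority is wrong with probability at most $e^{-\ell/18}\le\epsilon/2$.

By (3) and Markov's inequality, the remaining points have total mass at most

$$\ell^2\cdot\frac{BT}{\sqrt T}\cdot O\left(\frac{d\ln^3m}{m}\right).$$

Since $B\sqrt T=O(1/\gamma^2)$, the theorem follows. ∎

## 9 Conclusion

In the setting of Theorem 1, martingale boosting on a band uses the optimal number of examples among deterministic split-and-merge boosters. That number exceeds what voting needs by a factor of about $1/\gamma$.

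We leave two questions open. Does the cubic lower bound hold for local boosters of unlimited depth when the weak learner has no memory? And when $d$ is the VC dimension, are the logarithmic factors in Theorem 1 still tight?

## A A lower bound on a binomial tail

**Fact 8.** *Assume (1). For every integer $0\le k\le n_0$,*

$$\Pr\big[\mathrm{Bin}(k,\tfrac12+2\gamma)\le qk\big]=\Pr\big[\mathrm{Bin}(k,\tfrac12-2\gamma)\ge pk\big]\ge2^{-d/6}.$$

*Proof.* The equality follows by exchanging successes and failures, and the case $k=0$ is trivial. For $k\ge1$, let $j=\lfloor qk\rfloor$ and $b=\frac12+2\gamma$. The standard bound on the probability of a type class [3, Chapter 11] states that

$$\Pr[\mathrm{Bin}(k,b)=j]\ge\frac{\exp\big(-k\,\mathrm{KL}(j/k\,\|\,b)\big)}{k+1}.$$

We have $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))\le5(a-b)^2$ and $|j/k-b|\le3\gamma+1/k$. Hence

$$k\,\mathrm{KL}(j/k\,\|\,b)\le90\gamma^2k+10\le0.09d+10.$$

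Finally, $e^{0.09d}\le2^{0.13d}$, and $e^{10}(n_0+1)\le2^{d/100}$ by (1). The probability is therefore at least $2^{-0.14d}\ge2^{-d/6}$. ∎
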